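# The weight determines the sparse-zone $L^p$ rate for a continuous-discrete density

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous-discrete density becomes a function of two real variables once each discrete value is spread out by a weight. Hu, Zeng and Wang estimated this function under $L^p$ risk over a ball of $B^s_{r,q}(\mathbb R^2)$. This paper asks how the minimax rate depends on the weight. We assume compact supports, a bounded density for the continuous variable, $s>2/r$ and $r(2s+1)<p<\infty$. For weights that are $\gamma$-Hölder in mean square, we find the worst-case risk up to constants, except for a logarithmic gap at one threshold $\gamma_*<1/2$. The exponent increases from theirs at $\gamma=0$ to the univariate one at $\gamma_*$. In particular, their exponent is not optimal for their weight with a fixed number of categories. When the atoms decrease to a point with comparable neighbouring gaps, we determine the best exponent valid for all sample sizes; for some sets of atoms it is exactly theirs. The indicator weight with a real response corresponds to estimating a conditional distribution function. For this weight a new regime without logarithms appears, and keep-or-kill rules in the square wavelet basis are polynomially suboptimal.

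**Keywords:** Wavelets; Continuous-discrete density; Conditional distribution function; Besov spaces; Minimax rate

## 1 Introduction

### 1.1 Introduction

Many data sets pair a continuous measurement with a discrete one, such as a failure time with its cause. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. copies of $(X,Y)$, where $X$ has density $f_X$ and $Y$ is discrete. The joint density is $f(x,v)=f_X(x)P(Y=v\mid X=x)$. Kernel estimators of $f$ are studied in [1], and Bayesian estimators on growing grids in [14].

Chesneau, Dewan and Doosti [6] brought bivariate wavelets to this problem by estimating
$$f_*(x,y)=\sum_v u(y,v)f(x,v),$$
with the weight $u(y,v)=1_{\{v-1/2\le y<v+1/2\}}$. Hu, Zeng and Wang [10] chose a smooth weight instead and treated $L^p$ risk for $f_*\in B^s_{r,q}(\mathbb R^2)$. For $p\le r(2s+1)$ their upper bound has the univariate exponent $s/(2s+1)$. In the sparse zone $p>r(2s+1)$ it has the first of the exponents
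$$\alpha_0=\frac{s-\frac2r+\frac2p}{2(s-\frac2r)+1},\qquad \alpha_1=\frac{s-\frac1r+\frac1p}{2(s-\frac1r)+1}.$$
The second is the univariate exponent of Donoho, Johnstone, Kerkyacharian and Picard [8], and $\alpha_0<\alpha_1$. The exponent $\alpha_0$ is unusual, since it combines a two-dimensional embedding with one-dimensional noise. Moreover, its proof uses the weight only through its boundedness. This raises a question: *does the weight affect the minimax rate, and is $\alpha_0$ ever the true exponent?*

Results under quadratic loss suggest that the weight should not matter. The rate for a conditional distribution function is governed by the smoothness in the covariate alone [5]; see [11] for other scoring rules. In linear regression with curves as responses, the regularity of the noise curves plays no role [15], and the nonparametric upper bounds of [16] do not involve it either. The closest technical work is on Gaussian functional deconvolution over classes of mixed smoothness [2, 3]. There the rates found in [3] are the worst of the univariate rates in the two directions.

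We show that in the sparse zone the weight does matter, through the mean-square regularity of the random curve $u(\cdot,Y)$. The exponents obtained fill the interval $[\alpha_0,\alpha_1]$. Our estimator is built from known devices: hyperbolic wavelets as in [2, 3, 13], and truncated summands and level-dependent thresholds as in [7]. To our knowledge, the dependence of the rate on the weight and on the atoms, and the extra regime for distribution functions, are new.

### 1.2 Notations and definitions

Throughout the paper,
$$1\le r<\infty,\quad 1\le q\le\infty,\quad s>\tfrac2r,\quad r(2s+1)<p<\infty,\qquad \sigma:=s-\tfrac2r,\quad a:=s-\tfrac1r.\tag{1.1}$$

Let $Y$ take values in a measurable space $V$. A *weight* is a measurable map $u:\mathbb R\times V\to[0,1]$ that vanishes for $|y|>Q$. Put
$$f_*(x,y):=f_X(x)\,E[u(y,Y)\mid X=x].$$
Fix $B\ge2$ and $H>0$. Let $\mathcal P(u)$ be the set of laws of $(X,Y)$ such that $f_X\le B$, $\operatorname{supp}f_X\subseteq[-1,1]$ and $\|f_*\|_{B^s_{r,q}}\le H$. The minimax risk is
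$$R_n(u):=\inf_{\hat f}\sup_{P\in\mathcal P(u)}E\|\hat f-f_*\|_p^p.$$
We assume that $n$ is large, and that $H$ exceeds a constant depending on $s,r,q$ and $u$. The symbols $\lesssim,\gtrsim,\sim$ hide constants that depend only on the fixed parameters and the weight. The letter $c$ denotes a sufficiently small positive constant.

For $0\le\gamma\le1$, a law satisfies *condition* $(A_\gamma)$ if
$$D_h(x,y):=f_X(x)\,E\big[|u(y+h,Y)-u(y,Y)|^2\mid X=x\big]$$
obeys $\|D_h\|_\infty\le A|h|^{2\gamma}$ for all $h\ne0$, with a fixed constant $A$. Every law satisfies $(A_0)$ with $A=B$. If the functions $u(\cdot,v)$ are uniformly $\gamma$-Hölder, every law satisfies $(A_\gamma)$ for a suitable $A$.

Define
$$\gamma_*:=\frac{\frac1r-\frac{2s+1}{p}}{2(a+\frac1p)},\qquad
\alpha(\gamma):=\begin{cases}\dfrac{\sigma+\frac2p}{2(\sigma-\gamma)+1},&0\le\gamma\le\min\{\sigma,\gamma_*\},\\[3mm]
\dfrac1p+a\,\dfrac{\gamma+\frac1p}{\gamma+\frac1r},&\sigma<\gamma\le\gamma_*,\\[3mm]
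\alpha_1,&\gamma\ge\gamma_*.\end{cases}$$
Then $0<\gamma_*<\frac12$. The function $\alpha$ is continuous, and it increases strictly on $[0,\gamma_*]$ from $\alpha_0$ to $\alpha_1<\frac12$.

Three weights are of particular interest.

* **The smooth weight.** The weight of [10] is $u_m(y,v)=w(y-v)$, $v\in\{1,\dots,m\}$. Here $w\in C^\infty$ is supported in $[-1,1]$, $0\le w\le1$, $w(0)=1$, and $w(t)+w(t-1)=1$ on $[0,1]$. All derivatives of $w$ vanish at the integers.
* **The smooth weight on accumulating atoms.** Let $S=\{1=y_0>y_1>\cdots\}$ with $y_v\to0$, and put $d_v:=y_{v-1}-y_v$. We call $S$ *quasi-uniform* if $d_{v+1}\sim d_v$. Let $\tau$ be piecewise affine with knots $\tau(y_v)=v$. For $v\ge1$, set $u_S(y,v):=w(\tau(y)-v)$ on $(0,1]$ and $u_S(y,v):=0$ elsewhere. Then $f_*(x,y_v)=f(x,v)$. If $S$ is quasi-uniform, $u_S(\cdot,v)$ is a smooth bump of width $\sim d_v$ whose $i$th derivative is $O(d_v^{-i})$.
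* **The indicator weight.** Let $u_\square(y,v):=1_{\{v-1/2\le y<v+1/2\}}$, as in [6]. Since $s>2/r$ makes $f_*$ continuous, $Y$ cannot have atoms for this weight, so we take $V=[-1,1]$.

Let $\phi,\psi$ be a Daubechies scaling function and wavelet of regularity greater than $s$. Let $P_J$ be the projection onto the span of the functions $\phi(2^Jx-k_1)\phi(2^Jy-k_2)$. We use the following standard facts; the last two are interpolation inequalities.

**Lemma 1.1** ([12, 17])

(i) $\|f-P_Jf\|_r\lesssim2^{-Js}\|f\|_{B^s_{r,q}}$.

(ii) *For $r\le K\le\infty$, $B^s_{r,q}(\mathbb R^2)\hookrightarrow B^{\sigma+2/K}_{K,\infty}(\mathbb R^2)$. If $f\in B^\beta_{K,\infty}$ and $k>\beta>0$, the $k$th differences of $f$ with step $z$ are $O(|z|^\beta)$ in $L^K$.*

(iii) *Let $k>s$ be an integer and $0<t\lesssim1$. If $f$ is supported in a set of area $\lesssim t\delta$ and its derivatives of order $i\le k$ are $O(t^{-i})$, then $\|f\|_{B^s_{r,q}}\lesssim t^{-s}(t\delta)^{1/r}$.*

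(iv) *If $0<\beta<\min\{\sigma,1\}$ and $\|f\|_{B^\sigma_{\infty,\infty}(\mathbb R)}\lesssim1$, then $|f(x)-f(x')|\lesssim\|f\|_\infty^{1-\beta/\sigma}|x-x'|^\beta$.*

We also fix two auxiliary functions. The first is a $C^\infty$ density $g\le1$ supported in $[-1,1]$ and equal to $c_0>0$ on $[-\frac12,\frac12]$. The second is an odd, nonzero $b\in C_c^\infty(-1,1)$ with $|b|\le1$.

### 1.3 Main results

We first define the estimator. Let $\mathcal W_j$ consist of the functions $\psi(2^j\cdot-k)$, $k\in\mathbb Z$, together with the functions $\phi(\cdot-k)$ when $j=0$. For $j,\ell\ge0$, let $\Lambda_{j,\ell}$ be the set of products $\omega=\omega_1\otimes\omega_2$, with $\omega_1\in\mathcal W_j$ and $\omega_2\in\mathcal W_\ell$, whose supporting rectangle meets $[-1,1]\times[-Q,Q]$. Then $\sharp\Lambda_{j,\ell}\lesssim2^{j+\ell}$, and
$$f_*=\sum_{j,\ell}\sum_{\omega\in\Lambda_{j,\ell}}\theta_\omega\omega,\qquad \theta_\omega=EZ_\omega,\qquad Z_\omega:=2^{j+\ell}\int\omega(X,y)u(y,Y)\,dy.$$
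Let $Z_{\omega,i}$ be the copy of $Z_\omega$ computed from $(X_i,Y_i)$. Given numbers $L=L_{j,\ell}\ge1$, put
$$\kappa^2:=C_02^{j-2\gamma\ell},\qquad\lambda:=\kappa\sqrt{L/n},\qquad T:=16p^2,$$
where $C_0$ is the constant of Lemma 2.1. Define
$$\hat\theta_\omega:=\frac1n\sum_{i=1}^nZ_{\omega,i}1_{\{|Z_{\omega,i}|\le\kappa^2/\lambda\}},\qquad
\hat f_n:=\sum_{j+\ell\le p\log_2n}\ \sum_{\omega\in\Lambda_{j,\ell}}\hat\theta_\omega1_{\{|\hat\theta_\omega|>T\lambda\}}\,\omega.\tag{1.2}$$

The first two theorems give the worst-case rate at each degree of regularity.

**Theorem 1.1** *For each $\gamma\in[0,1]$ there is a weight $u^\gamma$ on a countable set $V$, independent of $n$, such that the functions $u^\gamma(\cdot,v)$ are $C^\infty$ and uniformly $\gamma$-Hölder, and*
$$R_n(u^\gamma)\gtrsim\Big(\frac{\ln n}{n}\Big)^{\alpha(\gamma)p}.$$

**Theorem 1.2** *Let $u$ be any weight, $\gamma\in[0,1]$ and $L=\ln n$. Uniformly over the laws in $\mathcal P(u)$ that satisfy $(A_\gamma)$,*
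$$E\|\hat f_n-f_*\|_p^p\lesssim\Big(\frac{\ln n}{n}\Big)^{\alpha(\gamma)p}\qquad\text{if }\gamma\ne\gamma_*.$$
*For $\gamma=\gamma_*$ the bound holds with an extra factor $(\ln n)^p$.*

*Remark 1.1* Smoothing the weight improves the worst-case exponent up to order $\gamma_*$ and no further. The supremum of $\gamma_*$ over the range (1.1) is $\frac12$. Hence $\frac12$ is the least Hölder order that guarantees the univariate rate for all these parameters. The estimator of Theorem 1.2 does not depend on $s,r,q$ or $H$, provided the wavelet is regular enough.

The next theorem concerns the smooth weight. For a set of atoms $S$, define
$$\mu_v:=\sup_{P\in\mathcal P(u_S)}\|f(\cdot,v)\|_\infty,\qquad\gamma_S:=\frac12\liminf_{v\to\infty}\frac{\ln\mu_v}{\ln d_v}.$$
Let $\sharp_v(\Delta)$ be the number of $v'\ge1$ with $|y_{v'}-y_v|<\Delta$.

**Theorem 1.3** (i) *For fixed $m\ge2$, $R_n(u_m)\sim(\ln n/n)^{\alpha_1p}$.*

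(ii) *For every quasi-uniform $S$, we have $0\le\gamma_S\le\sigma/2$ and*
$$\liminf_{n\to\infty}\frac{-\ln R_n(u_S)}{p\ln n}=\alpha(\gamma_S)=\min\Big\{\alpha_1,\ \frac{\sigma+\frac2p}{2(\sigma-\gamma_S)+1}\Big\}.$$
*Every value of $\gamma_S$ in $[0,\sigma/2]$ occurs. If $s<1$, then, with $1/\infty:=0$,*
$$\mu_v\sim\sup_{0<\Delta\le1}\min\{\Delta^\sigma,\ 1/\sharp_v(\Delta)\}.\tag{1.3}$$

*Remark 1.2* Part (i) could also be obtained by treating each category as in [8]. It shows that $\alpha_0$ is not the optimal exponent on the compactly supported class of [10], contrary to Remark 1.4 there. The lower bound in [10, Section 3] samples from bivariate Lebesgue densities that are not of the form $f_*$. The upper bounds of [10] are unaffected.

*Remark 1.3* By part (ii), $\alpha_0$ is the true exponent for the same interpolation scheme on suitable infinite sets of atoms. For $y_v=2^{-v}$, Lemma 2.5 gives $\gamma_S=\sigma/2$. For $y_v=1/(v+1)$ and $s<1$, formula (1.3) gives $\gamma_S=\sigma/(2+2\sigma)$.

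We turn to the indicator weight. With $F(x,y):=f_X(x)P(Y\le y\mid X=x)$,
$$f_*(x,y)=F(x,y+\tfrac12)-F(x,y-\tfrac12),\qquad F(x,y+\tfrac12)=\sum_{i\ge0}f_*(x,y-i).\tag{1.4}$$
Thus estimating $f_*$ is equivalent to estimating $F$ on $[-1,1]\times[-2,2]$.

**Theorem 1.4** *For the indicator weight,*
$$R_n(u_\square)\sim\begin{cases}(\ln n/n)^{\alpha_1p},&\sigma>2\gamma_*,\\[1mm] n^{-\frac{\sigma+2/p}{\sigma+1}p},&\sigma<2\gamma_*.\end{cases}$$
*If $\sigma=2\gamma_*$, the risk is between constant multiples of $(\ln n/n)^{\alpha_1p}$ and $(\ln n)^p(\ln n/n)^{\alpha_1p}$.*

*Remark 1.4* The second rate is polynomially slower than the univariate one. In the lower bounds $f_X$ is known, and it is constant where the hypotheses differ. So the loss comes from the conditional distribution function and not from the design. For $r=1$, $s=\frac94$ and $p=16$, the weights $u^0$, $u_\square$ and $u_m$ have exponents $\frac14$, $\frac3{10}$ and $\frac38$.

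Although the Besov ball is isotropic, the usual square wavelets do not suffice. Put
$$\psi_{j,k}(x,y):=2^j\psi(2^jx-k_1)\phi(2^jy-k_2),\qquad\hat\beta_{j,k}:=\frac1n\sum_{i=1}^n\int\psi_{j,k}(X_i,y)u(y,Y_i)\,dy.$$
Call $\hat f$ a *keep-or-kill rule* if $\langle\hat f,\psi_{j,k}\rangle\in\{0,\hat\beta_{j,k}\}$ for all $j\ge0$ and $k\in\mathbb Z^2$. This covers the linear and hard thresholding constructions of [6, 10], as well as block and tree selection.

**Theorem 1.5** *For the indicator weight, every keep-or-kill rule satisfies*
$$\sup_{P\in\mathcal P(u_\square)}E\|\hat f-f_*\|_p^p\gtrsim n^{-\alpha_0p},$$
*even if the selection may depend on $P$. The minimax exponent $\alpha(\sigma/2)$ is strictly larger than $\alpha_0$.*

## 2 Some lemmas

We begin with the size of the coefficients and of their noise. Write $J:=\max\{j,\ell\}$.

**Lemma 2.1** *Let $P\in\mathcal P(u)$ satisfy $(A_\gamma)$. There is a constant $C_0$, depending only on $A$, $B$ and the wavelet, such that for $\omega\in\Lambda_{j,\ell}$,*
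$$EZ_\omega^2\le C_02^{j-2\gamma\ell},\qquad|\theta_\omega|\lesssim2^{-\gamma\ell}.\tag{2.1}$$
*Moreover,*
$$2^{-j-\ell}\sum_{\omega\in\Lambda_{j,\ell}}|\theta_\omega|^r\lesssim2^{-srJ},\tag{2.2}$$
*and, for $\ell\ge1$ and $1\le K<\infty$,*
$$\sum_{\omega\in\Lambda_{j,\ell}}(EZ_\omega^2)^K\lesssim2^{jK+j+\ell}\sup_{|h|\lesssim2^{-\ell}}\|D_h\|_K^K.\tag{2.3}$$

*Proof* Let $I_1\times I_2$ be the supporting rectangle of $\omega$. If $\ell=0$, then $|Z_\omega|\lesssim2^j1_{\{X\in I_1\}}$, so $EZ_\omega^2\lesssim2^j$. If $\ell\ge1$, then $\int\omega_2=0$, and
$$Z_\omega=\frac{2^{j+\ell}\omega_1(X)}{|I_2|}\iint_{I_2\times I_2}\omega_2(y)\,[u(y,Y)-u(y',Y)]\,dy\,dy'.$$
The Cauchy–Schwarz inequality gives
$$EZ_\omega^2\lesssim2^j\cdot\frac1{2|I_2|}\int_{|h|\le|I_2|}\Big(\frac1{|I_1||I_2|}\iint_{I_1\times I_2}D_h\Big)dh.$$
This proves the first bound in (2.1). Together with Jensen's inequality and the bounded overlap of the rectangles, it also proves (2.3). Since $Z_\omega$ vanishes unless $X\in I_1$, we have $\theta_\omega^2\lesssim2^{-j}EZ_\omega^2$, which is the second bound in (2.1).

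For $J\ge1$, $\omega$ is orthogonal to the range of $P_J$. By Hölder's inequality,
$$2^{-j-\ell}|\theta_\omega|^r\lesssim\iint_{I_1\times I_2}|f_*-P_Jf_*|^r.$$
Summing and using Lemma 1.1(i) gives (2.2). For $J=0$ use $\|f_*\|_r\lesssim1$. ∎

The next lemma rests on the following inequality.

**Bennett's inequality** ([4]) *If $\xi_i$ are independent and centred, $|\xi_i|\le M$ and $\sum E\xi_i^2\le W$, then $P\{|\sum\xi_i|\ge t\}\le2\,(eW/(Mt))^{t/M}$ for $t>0$.*

**Lemma 2.2** *Suppose that $\rho_\omega:=EZ_\omega^2/\kappa^2\le1$, and put $K:=T/8=2p^2$. Then*
$$E\big|\hat\theta_\omega1_{\{|\hat\theta_\omega|>T\lambda\}}-\theta_\omega\big|^p\lesssim\min\{|\theta_\omega|,\lambda\}^p+\lambda^p\rho_\omega^K2^{-KL}.$$

*Proof* We drop the index $\omega$. The truncation bias is at most $EZ^2\cdot\lambda/\kappa^2\le\lambda$. Apply Bennett's inequality with $M=2\kappa^2/\lambda$, $W=n\rho\kappa^2$ and $t=n(z-1)\lambda$. For $z\ge4$, the deviation $G:=|\hat\theta-\theta|$ satisfies
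$$P\{G>z\lambda\}\le2\Big(\frac{e\rho}{2(z-1)}\Big)^{(z-1)L/2}\le2(\rho/2)^{zL/4}.$$

Suppose that $G\le T\lambda/2$. A kept coefficient has $|\theta|>T\lambda/2$ and error $G$. A discarded one has error $|\theta|\le3T\lambda/2$. In both cases the error is $\lesssim\min\{|\theta|,\lambda\}$.

If $G>T\lambda/2$, the error is at most $G+T\lambda\le3G$. Finally,
$$E[G^p1_{\{G>T\lambda/2\}}]\le2\lambda^p\sum_{i\ge0}(\tfrac T2+i+1)^p(\rho/2)^{(T/2+i)L/4}\lesssim\lambda^p(\rho/2)^{KL}.$$
Since $\rho\le1\le L$, the lemma follows. ∎

We now locate the hardest pair of scales. For $\nu>0$ and real $j,\ell\ge0$, put
$$\Theta_1:=\gamma\ell+\tfrac12(\nu-j)_+,\qquad\Theta_2:=sJ-\frac{j+\ell}r,\qquad\Phi_\nu(j,\ell):=srJ+(p-r)\max\{\Theta_1,\Theta_2\}.$$

**Lemma 2.3** *The minimum of $\Phi_1$ is $p\alpha(\gamma)$. It is attained at a point $(\xi,\eta)$ with $0\le\eta\le\xi\le1$ and $\xi>0$, at which*
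$$\Theta_1=\Theta_2,\qquad p\Theta_2+\xi+\eta=p\alpha(\gamma).\tag{2.4}$$
*If $\gamma>\gamma_*$, then $\eta=0$. If $\gamma<\gamma_*$ and $\gamma\le\sigma$, then $\xi=\eta=1/(2(\sigma-\gamma)+1)$. For $\gamma\ne\gamma_*$,*
$$\Phi_\nu(j,\ell)\ge p\alpha(\gamma)\nu+c\,(|j-\xi\nu|+|\ell-\eta\nu|).\tag{2.5}$$
*For $\nu\ge1$, the sum $\sum_{j,\ell\in\mathbb N_0}2^{-\Phi_\nu(j,\ell)/p}$ is $\lesssim2^{-\alpha(\gamma)\nu}$ if $\gamma\neq\gamma_*$, and $\lesssim\nu2^{-\alpha(\gamma)\nu}$ if $\gamma=\gamma_*$.*

*Proof* The function $\Phi_1$ is positive, tends to infinity, and is a maximum of finitely many affine functions. Let $(j,\ell)$ be a minimizer.

If $\ell>j$, decreasing $\ell$ decreases $\Phi_1$. So $\ell\le j$ and $\Theta_2=aj-\ell/r$. If $j>1$ or $\Theta_2>\Theta_1$, then $\Phi_1$ is locally homogeneous of degree one, and moving towards the origin decreases it. So $j\le1$ and $\Theta_1\ge\Theta_2$.

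Suppose that $\Theta_1>\Theta_2$. If $j<1$, increasing $j$ changes $\Phi_1$ at the rate $sr-(p-r)/2$, which is negative by (1.1). If $j=1$, then $\gamma\ell>a-\ell/r\ge\sigma>0$, and decreasing $\ell$ decreases $\Phi_1$. Hence $\Theta_1=\Theta_2$.

The conditions $\Theta_1=\Theta_2$ and $0\le\ell\le j\le1$ define the segment
$$(2a+1)j=1+2(\gamma+\tfrac1r)\ell,\qquad0\le\ell\le\begin{cases}1/(2(\sigma-\gamma)+1),&\gamma\le\sigma,\\ a/(\gamma+\frac1r),&\gamma>\sigma.\end{cases}$$
At its far end, $j=\ell$ in the first case and $j=1$ in the second. On the segment, direct substitution gives
$$\Phi_1=p\Theta_2+j+\ell=p\alpha_1\,[1+2(\gamma-\gamma_*)\ell].$$
So the minimizer is the near end if $\gamma>\gamma_*$ and the far end if $\gamma<\gamma_*$. The whole segment minimizes if $\gamma=\gamma_*$. Evaluating $p\Theta_2+j+\ell$ at the ends gives the three formulas for $p\alpha(\gamma)$.

By Hoffman's bound [9], a maximum of finitely many affine functions on a polyhedron exceeds its minimum by at least a constant times the distance to the set of minimizers. Since $\Phi_\nu(j,\ell)=\nu\Phi_1(j/\nu,\ell/\nu)$, we obtain (2.5). The bounds on the sum follow by summing geometric series around a point, or around a segment of length $O(\nu)$. ∎

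The lower bounds use the inequalities of Le Cam and Fano, where $\mathrm{KL}$ denotes the Kullback divergence.

**Lemma 2.4** ([18, Theorems 2.2 and 2.5]) *Let $P_0,\dots,P_M\in\mathcal P(u)$ have functions $f_*$ at mutual $L^p$ distance at least $\varepsilon$. Suppose that either $M=1$ and $n\,\mathrm{KL}(P_1,P_0)\lesssim1$, or $M\ge2$ and $n\,\mathrm{KL}(P_i,P_0)\le\frac1{10}\ln M$ for all $i$. Then $R_n(u)\gtrsim\varepsilon^p$.*

The last lemma contains the geometric statements of Theorem 1.3. For the weight $u_S$ we use the continuous version of $f_*$ and take $f(x,v)=f_*(x,y_v)$. We write $\bar P$ for the law with $f_X=g$ and $Y=1$. Since $H$ is large, its function $f_*$ has Besov norm at most $H/2$.

**Lemma 2.5** *If $S$ is quasi-uniform, then $d_v^\sigma\lesssim\mu_v\lesssim y_v^\sigma$, so that $0\le\gamma_S\le\sigma/2$. If also $s<1$, then (1.3) holds. Every number in $[0,\sigma/2]$ equals $\gamma_S$ for some quasi-uniform $S$.*

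*Proof* Call a function $f^\circ(x,v)\ge0$ *admissible* if it vanishes for $|x|>1$, if $\sum_vf^\circ(x,v)\le\frac12$, and if its interpolant $\sum_vu_S(y,v)f^\circ(x,v)$ has Besov norm at most $H/2$. Adding a multiple of $\bar P$ turns such a function into a member of $\mathcal P(u_S)$. Hence $\mu_v\ge\|f^\circ(\cdot,v)\|_\infty$.

By Lemma 1.1(iii), the function $c\,d_v^\sigma w(x/d_v)$, placed on the single atom $v$, is admissible. So $\mu_v\gtrsim d_v^\sigma$. Next, $f_*$ vanishes for $y<0$. Thus $|f_*(x,y)|$ is the absolute value of a difference of any order with step $(0,-2y)$. Lemma 1.1(ii) gives $f_*(x,y)\lesssim y^\sigma$, and so $\mu_v\lesssim y_v^\sigma$.

Let $s<1$, so that $f_*$ is $\sigma$-Hölder. If $f(x,v)=z>0$, then $f(x,v')\ge z/2$ for all atoms within distance $\Delta=cz^{1/\sigma}\le1$ of $y_v$. Therefore $z\,\sharp_v(\Delta)\le2B$ and $z\lesssim\Delta^\sigma$. This is the upper bound in (1.3).

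For the lower bound we may assume that $\Delta\ge d_v$ and $\sharp_v(\Delta)<\infty$. Put $z=\min\{\Delta^\sigma,1/\sharp_v(\Delta)\}$ and
$$f^\circ(x,v')=cz\,w(x/\Delta)\,w\big((y_{v'}-y_v)/\Delta\big).$$
By quasi-uniformity, the interpolant is supported within distance $O(\Delta)$ of $(0,y_v)$. On each gap, its slope in $y$ is bounded by a constant times the difference quotient of the values at the two ends. Its Lipschitz constant is therefore $O(cz/\Delta)$. Lemma 1.1(iii) with $k=1$ shows that $f^\circ$ is admissible, so $\mu_v\gtrsim z$.

Finally, let $\beta\in[0,1]$. Choose integers $2\le i_k\lesssim k^2$ with $2k/(2k+i_k)\to\beta$. Let $S$ consist of the points $2^{-i}$, $i\ge0$, and the points
$$4^{-k}(1\pm2^{-i}),\qquad k\ge1,\quad2\le i\le i_k.$$
This set is quasi-uniform. Its atoms in $[\frac124^{-k},2\cdot4^{-k}]$ have $\mu_v\lesssim4^{-k\sigma}$ and $d_v\gtrsim4^{-k}2^{-i_k}$. Hence $\gamma_S\ge\beta\sigma/2$.

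The weights of the $2i_k-1$ atoms in $[\frac344^{-k},\frac544^{-k}]$ add up to one on that interval. Their sum falls to zero over two gaps of length $\sim4^{-k}$. Thus placing $c\,4^{-k\sigma}w(4^kx)$ on each of these atoms is admissible. The atom $4^{-k}$ then has $\mu_v\sim4^{-k\sigma}$ and $d_v=4^{-k}2^{-i_k}$, so $\gamma_S=\beta\sigma/2$. ∎

## 3 Proofs of lower bounds

Write $N:=n/\ln n$. One construction gives all the lower bounds that contain a logarithm.

**Theorem 3.1** *Let $\gamma\in[0,1]$, let $(\xi,\eta)$ be as in Lemma 2.3, and put $\delta:=2^{-\lfloor\eta\log_2N\rfloor}$. Suppose there are laws $\Pi_\pm$ on $V$ such that*
$$\int u(y,v)\,\Pi_\pm(dv)=\bar u(y)\pm\delta^\gamma\zeta(y/\delta),$$
*where $\bar u,\zeta\in C_c^\infty(\mathbb R)$ do not depend on $n$ and $\zeta\ne0$. Then $R_n(u)\gtrsim N^{-\alpha(\gamma)p}$.*

*Proof* Put $t:=N^{-\xi}$, so that $1/N\le t\le\delta$. Choose $M\sim1/t$ disjoint intervals $[x_i-t,x_i+t]\subseteq[-\frac12,\frac12]$. Let
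$$\epsilon_0:=0,\qquad\epsilon_i(x):=c\,(Nt)^{-1/2}\,b\big((x-x_i)/t\big).$$
Under $P_i$, the variable $X$ has density $g$. Given $X=x$, we draw a sign $\pm$ with probability $(1\pm\epsilon_i(x))/2$, and then draw $Y$ from $\Pi_\pm$. Then
$$f_*(x,y)=g(x)\bar u(y)+c_0\,\epsilon_i(x)\,\delta^\gamma\zeta(y/\delta).$$

Evaluate $\Theta_1,\Theta_2$ at $(\xi,\eta)$ with $\nu=1$. The perturbation has height $\sim cN^{-\Theta_1}$. By Lemma 1.1(iii) and (2.4), its Besov norm is
$$\lesssim cN^{-\Theta_1}t^{-s}(t\delta)^{1/r}\sim cN^{\Theta_2-\Theta_1}=c.$$
So $P_i\in\mathcal P(u)$. Again by (2.4), the $p$th powers of the mutual distances are $\sim N^{-p\Theta_1}t\delta\sim N^{-\alpha(\gamma)p}$.

Observing the sign can only increase the divergence. Hence
$$n\,\mathrm{KL}(P_i,P_0)\le n\int g\,\epsilon_i^2\lesssim c^2\ln n.$$
Since $\xi>0$, we have $\ln M\gtrsim\ln n$. Lemma 2.4 applies when $c$ is small. ∎

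*Proof of Theorem 1.1* Choose a smooth $\bar u$ supported in $[-2,2]$, with $0\le\bar u\le\frac12$ and $\bar u=\frac12$ on $[-1,1]$. On $V=\mathbb N_0\times\{+,-\}$ define
$$u^\gamma\big(y,(\ell,\pm)\big):=\bar u(y)\pm\tfrac122^{-\gamma\ell}b(2^\ell y).$$
These functions take values in $[0,1]$ and are uniformly $\gamma$-Hölder. Apply Theorem 3.1 with $\Pi_\pm$ the point masses at $(\ell,\pm)$, where $2^{-\ell}=\delta$. ∎

For $\gamma=1$ we have $\delta=1$ in Theorem 3.1. For $u_m$ and $u_S$, take $\Pi_\pm$ to be the point masses at $1$ and $2$. For $u_\square$, take two distinct laws with densities in $C_c^\infty(-1,1)$; then $\zeta\neq0$ by the inversion in (1.4). We obtain
$$R_n(u)\gtrsim N^{-\alpha_1p}\qquad\text{for }u\in\{u_m,u_S,u_\square\}.\tag{3.1}$$

*Proof of the lower bounds in Theorem 1.3* Part (i) is (3.1). For part (ii), fix $v$. Choose $P\in\mathcal P(u_S)$ and $x_0$ with $f(x_0,v)\ge\mu_v/2$. By Lemma 1.1(ii) and (iv),
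$$|f(x,v)-f(x_0,v)|\lesssim\mu_v\big(|x-x_0|/\mu_v^{1/\sigma}\big)^\beta.$$
Since $\mu_v^{1/\sigma}\gtrsim d_v$, there is $c_1>0$, independent of $v$, such that $f(x,v)\ge\mu_v/4$ for $|x-x_0|\le c_1d_v$.

Put $P_0:=(P+\bar P)/2$. Obtain $P_1$ from $P_0$ by adding
$$c\,d_v^\sigma\,b\big((x-x_0)/(c_1d_v)\big)$$
to the density at the atom $v$. The total mass is unchanged because $b$ is odd. The density stays nonnegative because $d_v^\sigma\lesssim\mu_v$. Under $P_0$, the Besov norm is at most $3H/4$ and $f_X\le B-\frac12$. Lemma 1.1(iii) therefore gives $P_1\in\mathcal P(u_S)$ for small $c$.

The two functions $f_*$ are at distance $\sim d_v^{\sigma+2/p}$, and
$$\mathrm{KL}(P_1,P_0)\le\chi^2(P_1,P_0)\lesssim d_v^{2\sigma+1}/\mu_v.$$
Put $n_v:=\lceil\mu_vd_v^{-2\sigma-1}\rceil$, which tends to infinity. Lemma 2.4 gives $R_{n_v}(u_S)\gtrsim d_v^{\sigma p+2}$. Along a subsequence that realizes $\gamma_S$, we have $n_v=d_v^{-(2(\sigma-\gamma_S)+1)+o(1)}$. Together with (3.1), this shows that the lower limit in Theorem 1.3(ii) is at most $\alpha(\gamma_S)$. ∎

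For the indicator weight, we first concentrate as much probability in a small square as the Besov ball allows. We then perturb the law inside that square.

*Proof of the lower bounds in Theorem 1.4* In view of (3.1), it suffices to prove $R_n(u_\square)\gtrsim n^{-(\sigma p+2)/(\sigma+1)}$. The construction below is valid for every $\sigma>0$.

Let $0<\Delta\le\frac14$. Choose a smooth $0\le\chi\le1$ supported in $[-\frac12,\frac12]^2$ and equal to one on $[-\frac14,\frac14]^2$. Put
$$G(x,y):=\chi(x,y)\,\frac{y}{\sqrt{x^2+y^2+\Delta^2}}.$$
Its derivatives of order $k$ are $O((|x|+|y|+\Delta)^{-k})$. Split $G$ by a smooth dyadic partition of unity into pieces of diameter $\sim2^i\Delta$, $i\ge0$. Lemma 1.1(iii) gives
$$\|G\|_{B^s_{r,q}}\lesssim\sum_{i\ge0}(2^i\Delta)^{-\sigma}\lesssim\Delta^{-\sigma}.$$
Moreover,
$$\partial_yG=\chi\,\frac{x^2+\Delta^2}{(x^2+y^2+\Delta^2)^{3/2}}+O(1).$$
Thus $\partial_yG$ is bounded below by a constant, and $\partial_yG\ge1/(6\Delta)$ on $[-\Delta,\Delta]^2$.

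Fix a nonzero $\Psi\in C_c^\infty((-1,1)^2)$ with $|\partial_y\Psi|\le\frac1{10}$. For $i=0,1$, put
$$G_i(x,y):=c\,\Delta^\sigma\big[G(x,y)+i\,\Psi(x/\Delta,y/\Delta)\big].$$
Let $P_i$ have the joint density $g(x)g(y)+\partial_yG_i(x,y)$. For small $c$, this is a probability density with $X$-marginal $g$. It is at least $c_0^2/2$ on $[-\frac12,\frac12]^2$, and it is $\gtrsim\Delta^{\sigma-1}$ on $[-\Delta,\Delta]^2$.

By (1.4), $f_*$ is a fixed smooth function plus $G_i(x,y+\frac12)-G_i(x,y-\frac12)$. Hence $P_i\in\mathcal P(u_\square)$, and the two functions $f_*$ are at distance $\sim\Delta^{\sigma+2/p}$. Also,
$$\mathrm{KL}(P_1,P_0)\le\chi^2(P_1,P_0)\lesssim\Delta^2\,\frac{\Delta^{2\sigma-2}}{\Delta^{\sigma-1}}=\Delta^{\sigma+1}.$$
Take $\Delta=n^{-1/(\sigma+1)}$ and apply Lemma 2.4. ∎

*Proof of Theorem 1.5* We use the same two laws, now with $\Delta=2^{-j}\sim n^{-1/(2\sigma+1)}$. Choose $\Psi$ and $k^0$ so that $\langle\Psi,\psi_{0,k^0}\rangle\ne0$, and put $k:=k^0-(0,2^{j-1})$. Then $\psi_{j,k}$ is supported within distance $O(\Delta)$ of $(0,-\frac12)$. The values of $\beta:=\langle f_*,\psi_{j,k}\rangle$ under $P_0$ and $P_1$ differ by $c\,\Delta^{\sigma+1}\langle\Psi,\psi_{0,k^0}\rangle$. So $|\beta|\gtrsim\Delta^{\sigma+1}$ under one of the two laws, which we now fix.

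The empirical coefficient $\hat\beta_{j,k}$ is the mean of $n$ copies of
$$U:=\int\psi_{j,k}(X,y)u_\square(y,Y)\,dy.$$
This variable is bounded and vanishes unless $|X|\lesssim\Delta$. Hence $E|U|^i\lesssim\Delta$ for $1\le i\le4$. When $Y\in[-\frac12,-\frac14]$, the weight equals one on the support of $\psi_{j,k}$, so $U=\psi(2^jX-k_1)$. The lower bound on the joint density then gives $\operatorname{Var}U\sim\Delta$. Since $n\Delta\gtrsim1$,
$$E(\hat\beta_{j,k}-\beta)^2\sim\Delta/n\sim\Delta^{2\sigma+2},\qquad E(\hat\beta_{j,k}-\beta)^4\lesssim(\Delta/n)^2.$$
By the Paley–Zygmund inequality, $|\hat\beta_{j,k}-\beta|\gtrsim\Delta^{\sigma+1}$ with probability bounded away from zero. On that event, whether the coefficient is kept or not, Hölder's inequality gives
$$\|\hat f-f_*\|_p\ge\frac{\min\{|\beta|,|\hat\beta_{j,k}-\beta|\}}{\|\psi_{j,k}\|_{p/(p-1)}}\gtrsim\frac{\Delta^{\sigma+1}}{\Delta^{1-2/p}}\sim n^{-\alpha_0}.$$
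Finally, $\alpha(\sigma/2)>\alpha_0$ because $\alpha$ increases strictly on $[0,\gamma_*]$. ∎

## 4 Proofs of upper bounds

We start with a bound for (1.2) that holds for any choice of $L$. Let $P\in\mathcal P(u)$ satisfy $(A_\gamma)$. Bounded overlap of the supports gives
$$\Big\|\sum_{\omega\in\Lambda_{j,\ell}}c_\omega\omega\Big\|_p^p\lesssim2^{-j-\ell}\sum_\omega|c_\omega|^p.$$
By (2.1), (2.2) and $sr>2$,
$$2^{-j-\ell}\sum_\omega|\theta_\omega|^p\lesssim2^{-srJ}\le2^{-j-\ell}.$$
So the expansion of $f_*$ converges in $L^p$, and the levels with $j+\ell>p\log_2n$ have total norm $O(\ln n/n)$. Minkowski's inequality and Lemma 2.2 yield
$$\big(E\|\hat f_n-f_*\|_p^p\big)^{1/p}\lesssim\frac{\ln n}n+\sum_{j+\ell\le p\log_2n}\big(S_{j,\ell}^{1/p}+N_{j,\ell}^{1/p}\big),\tag{4.1}$$
where
$$S_{j,\ell}:=2^{-j-\ell}\sum_\omega\min\{|\theta_\omega|,\lambda\}^p,\qquad N_{j,\ell}:=2^{-j-\ell}\lambda^p2^{-KL}\sum_\omega\rho_\omega^K.$$
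The first term in (4.1) is negligible because $\alpha(\gamma)<\frac12$. By (2.2) we have $|\theta_\omega|\lesssim2^{-\Theta_2}$. Using (2.1) and (2.2) again,
$$S_{j,\ell}\lesssim2^{-srJ}\min\{\lambda,\,2^{-\gamma\ell},\,2^{-\Theta_2}\}^{p-r}.\tag{4.2}$$

*Proof of Theorem 1.2* Take $L=\ln n$ and $\nu:=\log_2(n/\ln n)$. Then $\lambda\sim2^{-\gamma\ell-(\nu-j)/2}$, so $\min\{\lambda,2^{-\gamma\ell}\}\sim2^{-\Theta_1}$. By (4.2),
$$S_{j,\ell}\lesssim2^{-\Phi_\nu(j,\ell)}.$$
Lemma 2.3 bounds $\sum S_{j,\ell}^{1/p}$ by a multiple of $(\ln n/n)^{\alpha(\gamma)}$, with an extra factor $\ln n$ when $\gamma=\gamma_*$.

Since $2^j\le n^p$, $\rho_\omega\le1$ and $K=2p^2$,
$$N_{j,\ell}\lesssim n^{p^2/2}\,n^{-2p^2\ln2}\le n^{-p}.$$
There are $O(\ln^2n)$ levels, so these terms are negligible in (4.1). ∎

*Proof of the upper bounds in Theorem 1.3* The weight $u_m$ is Lipschitz, so $(A_1)$ holds. Theorem 1.2 gives part (i).

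For part (ii), let $\gamma=0$ or $0<\gamma<\min\{\gamma_S,1\}$. Then $\mu_v\lesssim d_v^{2\gamma}$. For given $y$ and $h$, at most four of the differences $u_S(y+h,v)-u_S(y,v)$ are nonzero. Hence
$$D_h(x,y)\lesssim\sup_v\,\min\{1,|h|/d_v\}^2\mu_v\lesssim|h|^{2\gamma}.$$
Thus $(A_\gamma)$ holds on all of $\mathcal P(u_S)$. By Theorem 1.2, the lower limit in Theorem 1.3(ii) is at least $\alpha(\gamma)$. Let $\gamma$ increase to $\min\{\gamma_S,1\}$ and use the continuity of $\alpha$. The remaining assertions are in Lemma 2.5. ∎

For the indicator weight, the smoothness of $f_*$ controls the noise. It also limits the number of coefficients whose noise is large, and this removes the logarithm.

*Proof of the upper bounds in Theorem 1.4* For $0<h\le1$,
$$|u_\square(y+h,Y)-u_\square(y,Y)|^2\le\sum_\pm1_{\{y\pm\frac12<Y\le y+h\pm\frac12\}}.$$
The function $D_h$ vanishes for $|y|>\frac52$. Therefore (1.4) gives
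$$D_h(x,y)\le2\sum_{i=0}^5|f_*(x,y+h-i)-f_*(x,y-i)|.$$
Also, $D_{-h}$ is a translate of $D_h$, and $\|D_h\|_{K'}\lesssim1$ for all $h$ and $K'\ge1$. By Lemma 1.1(ii),
$$\|D_h\|_{K'}\lesssim|h|^\beta\qquad\text{whenever }r\le K'\le\infty,\ \ 0<\beta<1,\ \ \beta\le\sigma+2/K'.\tag{4.3}$$
Taking $K'=\infty$ shows that $(A_\gamma)$ holds on $\mathcal P(u_\square)$ whenever $\gamma\le\sigma/2$ and $\gamma<\frac12$.

If $\sigma>2\gamma_*$, choose $\gamma_*<\gamma<\frac12\min\{\sigma,1\}$ and apply Theorem 1.2. If $\sigma=2\gamma_*$, apply it with $\gamma=\gamma_*$.

It remains to treat $\sigma<2\gamma_*$. Put $\gamma:=\sigma/2$ and
$$\alpha:=\alpha(\gamma)=\frac{\sigma+2/p}{\sigma+1}.$$
Since $\alpha<\frac12$ and $\sigma<1$, we have $\sigma+2/p<1$, and so $\sigma+2/K<1$. Use the estimator (1.2) with
$$\nu:=\log_2n,\qquad j_*:=\frac{\nu}{1+\sigma},\qquad L:=1+|j-j_*|+|\ell-j_*|.$$
Now $\lambda\sim\sqrt L\,2^{-\gamma\ell-(\nu-j)/2}$, and Lemma 2.3 gives $\xi\nu=\eta\nu=j_*$. By (4.2) and (2.5),
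$$S_{j,\ell}\lesssim L^{p/2}2^{-\Phi_\nu(j,\ell)}\lesssim L^{p/2}2^{-cL}n^{-\alpha p}.\tag{4.4}$$

Next, apply (2.3), and (4.3) with $K'=K$. For $\ell\ge1$,
$$\sum_{\omega\in\Lambda_{j,\ell}}\rho_\omega^K\lesssim2^{-K(j-\sigma\ell)}\,2^{jK+j+\ell}\,2^{-\ell(\sigma K+2)}=2^{j-\ell}\le2^L.$$
The same bound holds for $\ell=0$, because $\sharp\Lambda_{j,0}\lesssim2^j$. Furthermore,
$$2^{-j-\ell}\lambda^p\sim L^{p/2}\,2^{j(\frac p2-1)-\ell(\frac{\sigma p}2+1)}\,n^{-p/2}\lesssim L^{p/2}\,2^{(\frac p2+1)L}\,n^{-\alpha p}.$$
Here we used that the middle expression, without the factor $L^{p/2}$, equals $n^{-\alpha p}$ at $j=\ell=j_*$. Hence
$$N_{j,\ell}\lesssim L^{p/2}\,2^{-(K-\frac p2-2)L}\,n^{-\alpha p}.\tag{4.5}$$

Since $K>\frac p2+2$, the $p$th roots of (4.4) and (4.5) have sum $O(n^{-\alpha})$ over all $(j,\ell)$. Substituting in (4.1) gives $E\|\hat f_n-f_*\|_p^p\lesssim n^{-\alpha p}$, which completes the proof. ∎
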